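\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\feas}{\mathcal{C}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\BREV}{\mathrm{BREV}}
\newcommand{\SREV}{\mathrm{SREV}}
\newcommand{\DREV}{\mathrm{DREV}}
\newcommand{\ESS}{\mathrm{ESSENTIAL}}
\newcommand{\RES}{\mathrm{RESIDUAL}}

\begin{document}

\title{An Exponential Revenue Gap for a Buyer\\ with Complements and Negative Hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a seller with $m$ items and one buyer whose valuation is given by a hypergraph with independent, finitely supported weights. Eden et al.\ [2016] showed that if the weights are non-negative and each item lies in at most $d$ hyperedges, then item prices or a grand-bundle price approximate the optimal revenue within $O(d)$. We show that no guarantee in terms of $d\ge2$ survives once weights may be negative, even though the buyer is free to discard items. With $d=2$, and with publicly known costs of using individual items as the only change to their model, \emph{every} deterministic mechanism and every mechanism of subexponential menu size can lose a factor of $2^{\Omega(m)}$. The example needs exponentially large supports. With two-point weights, deterministic mechanisms can still lose $\Omega(m/\log^2 m)$.

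We also prove that the gap is never more than exponential. For independent weights of any sign on any hypergraph, the grand bundle is an $O(m2^m)$-approximation, which is tight up to the factor $m$. So for every fixed $d\ge 2$ the worst-case loss of deterministic mechanisms is $2^{\Theta(m)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a seller offers $m$ items to one buyer and knows the distribution of her valuation. How much revenue does he give up by using a simple mechanism? If her values are correlated, he may give up nearly all of it: there is no finite bound on the gap between lotteries and deterministic prices, even for a constant number of items~\cite{BCKW,HN}. If her values are independent and complement-free, he loses only a constant factor by choosing between item prices and one price for the grand bundle~\cite{BILW,RW}.

Eden, Feldman, Friedler, Talgam-Cohen and Weinberg~\cite{EFFTW} carried the positive result over to complements. In their model each set of items $U$, called a hyperedge, enables an activity of independent random value $w(U)\ge0$. A buyer who owns $S$ uses the subset that is best for her among those in a fixed downward-closed family $\feas$:
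\begin{equation}\label{eq:val}
v(S)=\max_{T\subseteq S,\ T\in\feas}\ \sum_{U\subseteq T}w(U).
\end{equation}
They proved that the same two mechanisms give an $O(d)$-approximation when no item takes part in more than $d$ activities. We ask how much of this is due to independence and low degree, and how much to the sign of the weights.

\paragraph{Negative Hyperedges.}
Every normalized set function has a hypergraph representation, but in general some weights are negative. The simplest negative weight is a cost of use. Think of a buyer of software who must install and learn a program before she can use it. She bears this cost once, however many of her projects need the program, and she avoids it by leaving the program unused. Formula~\eqref{eq:val} describes her exactly, with $w(\{i\})<0$. Her valuation remains normalized and monotone, and the seller still has no costs.

This looks like a small change. The constraints $\feas$ already behave like known negative weights, so large that the buyer never incurs them. Also, if no two activities share an item, then arbitrary independent negative weights cost the simple mechanisms only a constant factor (Proposition~\ref{prop:one}). The first new case is therefore an item that has a cost and serves two activities.

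\paragraph{Main Result.}
In that first case the loss is already exponential (Theorem~\ref{thm:lower}). We construct a distribution of degree $2$, which departs from the model of~\cite{EFFTW} only by known costs on individual items, such that
\[
\frac{\text{optimal revenue}}{\text{optimal deterministic revenue}}=\Omega\big((3/2)^{m/4}\big).
\]
The denominator allows a separate price for each of the $2^m$ bundles. Lotteries do not repair the loss unless the menu has exponentially many of them. The same valuations also arise from independent signed weights on the vertices and edges of a two-row grid, with no feasibility constraint. By comparison, the lower bound in~\cite{EFFTW} is $\Omega(d)$ and concerns only item and grand-bundle prices.

One might now expect that negative weights make independence worthless, so that the gap is unbounded for fixed $m$. Our second theorem rules this out. For independent weights of any sign, on any hypergraph, the grand bundle earns at least a $1/(4m2^m+2)$ fraction of the optimal revenue (Theorem~\ref{thm:upper}). A star with a single negative weight shows that this is tight up to a factor of $O(m)$ (Proposition~\ref{prop:pure}).

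The weights in our exponential examples have exponentially large supports, which is unavoidable with $O(m)$ hyperedges (Proposition~\ref{prop:support}). If each weight takes at most two values, deterministic mechanisms can still lose $\Omega(m/\log^2m)$ at degree $2$ (Proposition~\ref{prop:two}).

\paragraph{Our Techniques.}
The exponential lower bounds rest on a simulation. We choose independent variables $x_\ell$ and $y$ so that $\sum_\ell x_\ell$ rarely exceeds $y$, and so that when it does, it is almost always because a prescribed set of the $x_\ell$ has reached a level matching that of $y$. Among the buyers with positive value, the desired set and the willingness to pay are then strongly correlated. In this way linearly many independent weights produce exponentially many types, each at its own scale. We arrange for the types to be the $3^n-1$ proper subcubes of $\{0,1\}^n$ and the useful bundles to be its $2^n$ points. Lotteries can charge each subcube its own price, whereas a deterministic mechanism has one price per point.

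For the upper bound, call an item \emph{essential} if losing it would reduce the value of the grand bundle by more than half. We show that sets which miss an essential item contribute little. Once they are ignored, revealing all weights that are not inside the essential set leaves a single-parameter buyer. It remains to bound what the seller gains from this revelation. Each revealed weight involves an item that the buyer can do without, so a high value is certified by several events, no revealed weight being used by all of them. Finner's generalization of H\"older's inequality turns this into the bound we need.

\subsection{Related Work}

\paragraph{Multi-Dimensional Auction Design.}
Constant-factor guarantees under independence are known for a unit-demand~\cite{CHK,CMS}, additive~\cite{BILW} or subadditive~\cite{RW} buyer, and~\cite{CDW} gives a unified treatment of the first two by duality. Correlation through shared independent components, such as a common base value, is studied in~\cite{CMS,BDHS}. The unbounded gaps for correlated values are due to Briest, Chawla, Kleinberg and Weinberg~\cite{BCKW} and to Hart and Nisan~\cite{HN}. From them we take the idea of placing types at separated scales and aiming one lottery at each, as well as the bound on revenue by menu size. The new step in our lower bounds is to generate such types from independent weights of bounded degree.

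\paragraph{Complements and Costs.}
Signed hypergraph representations appear in~\cite{CSS}, and~\cite{ABDR,FFIILS} use hypergraphs to measure complementarity for welfare maximization. The work closest to ours is~\cite{EFFTW}. Cai, Devanur, Goldner and McAfee~\cite{CDGM} later obtained revenue guarantees for proportional complementarities, which are also non-negative. Ma and Simchi-Levi~\cite{MS} represent production costs by negative values and prove a constant-factor guarantee for an additive buyer. Gonczarowski, Immorlica, Li and Lucier~\cite{GILL} show that lotteries can beat a posted price when the buyer has an independent participation cost. In both of these models a cost is incurred whether or not the goods are used. Our buyer decides which costs to bear after she sees her allocation.

\subsection{Discussion and Future Work}

Non-negativity is thus necessary for a guarantee that depends only on the degree, while independence alone suffices for a guarantee that depends only on $m$. Two quantitative questions remain. For deterministic mechanisms at degree $2$, we only locate the base of the exponent between $(3/2)^{1/4}$ and $2$. For the grand bundle at unrestricted degree, our bounds differ by a factor of order $m$.

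Our exponential examples also depend on extremely rare events. It would be interesting to know whether a shape restriction on the weights, such as log-concavity, gives a polynomial bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Valuations and Distributions.}
Let $M$ be the set of $m$ items, and let $\feas\subseteq2^M$ be a fixed non-empty downward-closed family. The weights $w(U)$, for $\emptyset\neq U\subseteq M$, are independent real random variables with finite support, and $w(\emptyset)=0$. Write $F(T)=\sum_{U\subseteq T}w(U)$, and define $v$ by~\eqref{eq:val}. We call the resulting law $D$ a \emph{signed distribution}. It has \emph{complementarity $d$} if every item lies in at most $d$ hyperedges $U$ with $\Pr[w(U)>0]>0$. For non-negative weights these are the definitions of~\cite{EFFTW}. In our examples, all weights not mentioned are zero. We write $z^+=\max\{z,0\}$.

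\paragraph{Mechanisms.}
A mechanism is a menu of pairs $(X,\pi)$, where $X$ is a lottery over subsets of $M$ and $\pi\ge0$ is a price.\footnote{Negative prices do not help. If the lowest price is negative, raise all prices equally until it is zero. Since values are non-negative, the buyer can keep her choice.} The menu contains $(\emptyset,0)$, and since supports are finite we may take it to be finite. The buyer chooses an entry maximizing $v(X)-\pi$, where $v(X)=\E_{S\sim X}[v(S)]$. Our bounds hold however she breaks ties.

We write $\REV$ for the supremum of the expected payment over all menus, $\DREV$ for the supremum over menus of deterministic bundles, and $\SREV$ for the supremum over item prices. The revenue of the grand bundle is $\BREV=\max_{p\ge0}p\Pr[v(M)\ge p]$. Clearly $\max\{\SREV,\BREV\}\le\DREV\le\REV$.

\paragraph{Two Correlation Inequalities.}
Both statements concern events determined by finitely many independent real random variables.

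\begin{theorem}[Harris~\cite{Harris}]\label{thm:harris}
If $A$ is an increasing event and $A'$ is a decreasing event, then $\Pr[A\cap A']\le\Pr[A]\Pr[A']$.
\end{theorem}

\begin{theorem}[Finner~\cite{Finner}]\label{thm:finner}
If each of the events $A_1,\dots,A_r$ is determined by a subset of the variables, and each variable belongs to at most $k\ge1$ of these subsets, then $\Pr[\bigcap_iA_i]\le\prod_i\Pr[A_i]^{1/k}$.
\end{theorem}

\section{Main Theorem Statements and Our Benchmark}\label{sec:main}

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there is a signed distribution on $m=4n$ items with $\BREV>0$ and
\[
\REV\ \ge\ \frac{3^n-1}{5}\,\BREV\ \ge\ \frac{3^n-1}{5\cdot2^n}\,\DREV .
\]
Every menu with at most $s$ entries of positive price earns at most $\frac{5s}{3^n-1}\REV$. Each weight is either non-negative or a negative constant, and the distribution can be given in either of the following forms:
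\begin{enumerate}
\item The complementarity is $2$, only singletons have negative weight, and $\feas$ is a partition matroid.
\item $\feas=2^M$, and only vertices and edges of the $2\times2n$ grid have non-zero weight.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Every signed distribution on $m$ items satisfies $\REV\le(4m2^m+2)\,\BREV$.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, which can be read on its own. We first set up the benchmark for Theorem~\ref{thm:upper}. Put $B=\BREV$, $V=v(M)$ and $V_i=v(M\setminus\{i\})$. The set of \emph{essential} items is
\[
I(w)=\{i\in M: V_i<V/2\}.
\]
A feasible set that misses $i$ has $F(T)\le V_i$. Therefore
\begin{equation}\label{eq:contain}
T\in\feas\ \text{ and }\ F(T)\ge V/2\quad\Longrightarrow\quad I(w)\subseteq T .
\end{equation}
In particular $I(w)\in\feas$. Let $\tilde v$ be the valuation of a buyer who must use all her essential items to get any value:
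\[
\tilde v(S)=\max\big(\{0\}\cup\{F(T): T\in\feas,\ I(w)\subseteq T\subseteq S\}\big).
\]
Let $\ESS$ be the supremum, over menus and tie-breaking rules, of the expected payment of a buyer with valuation $\tilde v$. Finally, let
\[
\Delta=\sum_{i\in M}\min\{V_i,\,V-V_i\},\qquad \RES=\E[\Delta].
\]
The next lemma is the standard argument of discounting all prices, as used for example in~\cite{RW}.

\begin{lemma}\label{lem:benchmark}
$\REV\le2\,\ESS+2\,\RES$.
\end{lemma}
\begin{proof}
First, $0\le v(S)-\tilde v(S)\le\Delta$ for all $S$. Indeed, if a set attaining $v(S)$ contains $I(w)$, the difference is zero. Otherwise that set misses an essential item $i$, and $v(S)\le V_i=\min\{V_i,V-V_i\}$.

Take any menu, and let $(X,\pi)$ be the choice of $v$. Halve all prices, and let $(X',\pi'/2)$ be the choice of $\tilde v$ from the new menu. Then
\[
v(X)-\pi\ge v(X')-\pi'\qquad\text{and}\qquad \tilde v(X')-\pi'/2\ge\tilde v(X)-\pi/2 .
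\]
Adding these gives $(\pi-\pi')/2\le\Delta$, that is, $\pi\le2(\pi'/2)+2\Delta$. Now take expectations.
\end{proof}

\paragraph{Inner and Outer Weights.}
The next two sections use the following notation for a \emph{fixed} set $I\in\feas$. Call $w(U)$ \emph{inner} if $U\subseteq I$, and \emph{outer} otherwise. Let $Y=F(I)$ be the sum of the inner weights. For $T\supseteq I$ let $g_T=F(T)-Y$, which is a sum of outer weights. Define
\[
h=\max\{g_T: I\subseteq T\in\feas\},\qquad h_i=\max\{g_T: I\subseteq T\in\feas,\ i\notin T\}\quad(i\notin I).
\]
Then $0\le h_i\le h$, and $Y$ is independent of the outer weights. Since $Y+h\le V$,
\begin{equation}\label{eq:tail}
p\Pr[Y+h\ge p]\le B\qquad\text{for all }p\ge0 .
\end{equation}

\section{Bounding ESSENTIAL}\label{sec:ess}

\begin{proposition}\label{prop:ess}
$\ESS\le(m2^m+1)\,B$.
\end{proposition}

We begin with a version of Myerson's single-parameter argument~\cite{Myerson}.

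\begin{lemma}\label{lem:single}
Fix $\gamma_S\in[0,\infty]$ for every $S\subseteq M$, and for $z\ge0$ let $v_z(S)=(z-\gamma_S)^+$. For every menu there are finitely many $p_t\ge0$ and $\lambda_t\ge0$, with $\sum_t\lambda_t\le1$, such that for all $z$, every entry that is optimal for $v_z$ has price at most $\sum_t\lambda_tp_t\ind[z\ge p_t]$.
\end{lemma}
\begin{proof}
The optimal utility $u(z)$ is convex, piecewise linear, non-decreasing and $1$-Lipschitz, and $u(0)=0$. Hence $u(z)=\sum_t\lambda_t(z-p_t)^+$ for some $p_t,\lambda_t$ as in the statement. Let $(X,\pi)$ be optimal for $v_z$, and let $q=\Pr_{S\sim X}[\gamma_S\le z]$. Raising $z$ raises the value of $X$ at rate at least $q$, so the right derivative of $u$ satisfies $u'_+(z)\ge q$. Also $v_z(X)\le zq$. Thus
\[
\pi=v_z(X)-u(z)\le z\,u'_+(z)-u(z)=\sum_t\lambda_tp_t\ind[z\ge p_t].\qedhere
\]
\end{proof}

For fixed $I$, let $R(s)=\max_{p\ge0}p\Pr[Y+s\ge p]$, a non-decreasing function of $s$. A seller who saw the outer weights could earn $R(h)$ from the value $Y+h$. The next lemma bounds the expectation of this revenue when $h$ is replaced by $\min_ih_i$.

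\begin{lemma}\label{lem:finner}
Let $I\in\feas$ with $r=m-|I|\ge1$, and let $\underline h=\min_{i\notin I}h_i$. Then $\E[R(\underline h)]\le rB$.
\end{lemma}
\begin{proof}
By~\eqref{eq:tail} and the independence of $Y$ and $h$,
\begin{equation}\label{eq:R}
R(s)\Pr[h\ge s]\le B\qquad\text{for all }s .
\end{equation}
If $r=1$, then $\underline h=g_I=0$. As $h\ge0$ always, \eqref{eq:R} gives $R(0)\le B$.

Let $r\ge2$. Every outer hyperedge contains some item $i\notin I$, and $h_i$ does not depend on its weight. So each outer weight is used by at most $r-1$ of the $r$ events $\{h_i\ge s\}$. Theorem~\ref{thm:finner} gives
\[
\Pr[\underline h\ge s]\le\prod_{i\notin I}\Pr[h_i\ge s]^{1/(r-1)}\le\Pr[h\ge s]^{r/(r-1)} .
\]
Given $\rho>0$, apply this and~\eqref{eq:R} to the least $s$ in the support of $\underline h$ with $R(s)\ge\rho$. We obtain $\Pr[R(\underline h)\ge\rho]\le(B/\rho)^{r/(r-1)}$, which holds trivially if there is no such $s$. Hence
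\[
\E[R(\underline h)]\le B+\int_B^\infty(B/\rho)^{r/(r-1)}\,d\rho=rB .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ess}]
Fix a menu and a set $I\in\feas$. We bound the expected payment of $\tilde v$ on the event $\{I(w)=I\}$. Condition on the outer weights. On this event~\eqref{eq:contain} gives $V=Y+h$, and so
\[
\tilde v(S)=(V-\gamma_S)^+,\qquad\text{where }\gamma_S=h-\max\{g_T:T\in\feas,\ I\subseteq T\subseteq S\}.
\]
Here $\gamma_S=\infty$ if $I\not\subseteq S$. The $\gamma_S$ are non-negative and are determined by the outer weights. By Lemma~\ref{lem:single}, the conditional contribution of the event is at most
\begin{equation}\label{eq:cond}
\max_{p\ge0}\ p\Pr[V\ge p\text{ and }I(w)=I\mid\text{outer weights}].
\end{equation}

If $I=M$, there are no outer weights and~\eqref{eq:cond} is at most $B$. Otherwise, on the event $\{I(w)=I\}$ every $i\notin I$ has $V_i\ge V/2$. By~\eqref{eq:contain}, a set attaining $V_i$ contains $I$, so $V_i=Y+h_i$. Thus $Y+\underline h\ge V/2$ on this event, and~\eqref{eq:cond} is at most $2R(\underline h)$. By Lemma~\ref{lem:finner} its expectation is at most $2(m-|I|)B$. Summing over $I$, and using $\sum_{I\subseteq M}(m-|I|)=m2^{m-1}$, proves the proposition.
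\end{proof}

\section{Bounding RESIDUAL}\label{sec:res}

\begin{proposition}\label{prop:res}
$\RES\le m2^m B$.
\end{proposition}

The quantities $V_i$ and $V-V_i$ add up to $V$. If they were independent, we could finish with the following variant of the familiar bound on the second-highest of independent values.

\begin{lemma}\label{lem:min}
Let $\alpha,\alpha'$ be independent real random variables with $p\Pr[\alpha+\alpha'\ge p]\le B$ for all $p\ge0$. Then $\E[\min\{\alpha,\alpha'\}^+]\le2B$.
\end{lemma}
\begin{proof}
Let $P(t)=\Pr[\alpha\ge t]\Pr[\alpha'\ge t]$ and $q=P(0)$. We may assume $q>0$. For $t>0$ we have $P(t)\le q$ and
\[
qP(t)=\Pr[\alpha\ge t,\ \alpha'\ge0]\cdot\Pr[\alpha\ge0,\ \alpha'\ge t]\le(B/t)^2 .
\]
So the expectation is $\int_0^\infty P(t)\,dt\le\int_0^\infty\min\{q,\,B^2/(qt^2)\}\,dt=2B$.
\end{proof}

To recover enough independence, we guess the intersection of the sets that attain $V$ and $V_i$. Fix a total order on $2^M$ for breaking ties. For $I\in\feas$ and $i\notin I$, let $T_{I,i}$ be the first set attaining the maximum that defines $h_i$. Put
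\[
h^*=\max\{g_T:T\in\feas,\ T\cap T_{I,i}=I\},\qquad Z_{I,i}=\min\{Y+h_i,\ h^*-h_i\}^+ .
\]

\begin{lemma}\label{lem:Z}
$\E[Z_{I,i}]\le2B$.
\end{lemma}
\begin{proof}
Condition on the event $T_{I,i}=T'$ and on the outer weights of the hyperedges contained in $T'$. This fixes $h_i=g_{T'}$ at some value $s$. Call the weights $w(U)$ with $U\not\subseteq T'$ \emph{free}.

With the other outer weights fixed, the event $T_{I,i}=T'$ is decreasing in the free weights, because $g_{T'}$ does not depend on them and each competing $g_T$ is non-decreasing in them. On this event $h^*$ equals
\[
h^{T'}=\max\{g_T:T\in\feas,\ T\cap T'=I\}.
\]
A hyperedge contained in both $T$ and $T'$ is inner. So $h^{T'}$ is a non-decreasing function of the free weights alone. By Theorem~\ref{thm:harris}, the conditional law of $h^*$ is stochastically dominated by the unconditional law of $h^{T'}$. Since $h^{T'}\le h$, it is also dominated by the unconditional law of $h$.

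The conditioning involves only outer weights, so $Y$ keeps its law and remains independent of $h^*$. The conditional expectation of $Z_{I,i}$ is therefore at most the unconditional expectation $\E[\min\{Y+s,\,h-s\}^+]$. By~\eqref{eq:tail} and Lemma~\ref{lem:min}, this is at most $2B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Fix an item $i$ and a realization of $w$. Let $T$ be a feasible set attaining $V$, let $T'$ be the first feasible subset of $M\setminus\{i\}$ attaining $V_i$, and let $I=T\cap T'$. Then $I\in\feas$, $i\notin I$ and $T_{I,i}=T'$. For this $I$ we have $Y+h_i=V_i$ and $Y+h^*\ge F(T)=V$. It follows that, in every realization,
\[
\min\{V_i,V-V_i\}\le\sum_{I\in\feas:\ i\notin I}Z_{I,i}.
\]
The sum has at most $2^{m-1}$ terms. Apply Lemma~\ref{lem:Z} to each, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Substitute Propositions~\ref{prop:ess} and~\ref{prop:res} into Lemma~\ref{lem:benchmark}.
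\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and two companion results. The first shows that item and grand-bundle prices fail even without feasibility constraints, and its case $d=m$ nearly matches Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:pure}
Let $d\ge2$ divide $m$. There is a signed distribution of complementarity $d$, with $\feas=2^M$ and negative weights only on singletons, such that $\BREV>0$ and
\[
\REV\ \ge\ \frac{2^{m-m/d}-1}{5}\,\BREV\ \ge\ \frac{2^{m-m/d}-1}{5m}\,\SREV .
\]
For $d<m$ the negative weights are constants. For $d=m$ the hypergraph is a star, and the only negative weight is a random one at its center.
\end{proposition}

The second shows that a nearly linear gap does not need large supports.

\begin{proposition}\label{prop:two}
For infinitely many $m$ there is a signed distribution of complementarity $2$ with $\REV\ge\Omega(m/\log^2m)\cdot\DREV>0$. It has $O(m)$ non-zero hyperedges, each weight takes at most two values, and the negative weights are constants on singletons.
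\end{proposition}

We use two elementary lemmas, whose ideas come from~\cite{BCKW,HN}.

\begin{lemma}\label{lem:menu}
Let $E_1,\dots,E_K$ be disjoint events and let $X_1,\dots,X_K$ be lotteries. Suppose that on $E_k$ we have $v(X_k)=v(M)=2^k$, and $v(X_j)\le2^{k-1}$ for all $j<k$. Then $\REV\ge\sum_k2^{k-1}\Pr[E_k]$.
\end{lemma}
\begin{proof}
Offer each $X_k$ at price $2^{k-1}$. On $E_k$, entry $k$ gives utility $2^{k-1}$. Earlier entries give strictly less, and later entries give at most zero.
\end{proof}

\begin{lemma}\label{lem:few}
For every signed distribution:
\begin{enumerate}
\item A mechanism whose payment takes at most $s$ positive values earns at most $s\,\BREV$. Also $\SREV\le m\,\BREV$.
\item If there are fixed sets $T_1,\dots,T_q$ such that always $v(S)=\max(\{0\}\cup\{F(T_j):T_j\subseteq S\})$ for all $S$, then $\DREV\le q\,\BREV$.
\end{enumerate}
\end{lemma}
\begin{proof}
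The buyer pays $p$, for a menu entry or for an item, only if $v(M)\ge p$. So each price contributes at most $\BREV$, which proves the first part. For the second, suppose that she pays a positive price for a bundle $S$. Then $v(S)=F(T_j)$ for some $T_j\subseteq S$. Every bundle containing $T_j$ is worth at least this much to her, so she pays the lowest price of such a bundle on the menu. Her payment thus takes at most $q$ positive values.
\end{proof}

\subsection{Simulating Correlation with One Subtraction}

For a vector $(x_\ell)_{\ell\in\Lambda}$ and $\beta\subseteq\Lambda$, write $x(\beta)=\sum_{\ell\in\beta}x_\ell$. In the next lemma, the number $K$ of types may be exponential in the number of variables.

\begin{lemma}\label{lem:sim}
Let $A_1,\dots,A_K$ be non-empty subsets of a finite set $\Lambda$. There are numbers $G,\kappa>0$, independent non-negative random variables $(x_\ell)_{\ell\in\Lambda}$ and $y$ with finite supports, and disjoint events $E_1,\dots,E_K$, such that:
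\begin{enumerate}
\item Always $x(\Lambda)\le G$ and $y\le G$.
\item On $E_k$, we have $(x(\beta)-y)^+=2^k\,\ind[A_k\subseteq\beta]$ for all $\beta\subseteq\Lambda$.
\item $\Pr[E_k]\ge\kappa\,2^{-k}$ for all $k$.
\item $p\Pr[x(\Lambda)-y\ge p]\le\frac52\kappa$ for all $p\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N=|\Lambda|$, $L_k=(N+2)^k$ and $G=L_{K+1}$. For $k\ge1$,
\begin{equation}\label{eq:L}
L_k\ge NL_{k-1}+2^k .
\end{equation}
Put $y_k=|A_k|L_k-2^k$. By~\eqref{eq:L}, $y_k\in[NL_{k-1},NL_k)$, so $0<y_1<\dots<y_K<G$. For a small $\theta>0$, define independent variables by
\begin{align*}
\Pr[x_\ell=L_k]&=\theta^{L_k}&&\text{for each $k$ with $\ell\in A_k$},\\
\Pr[y=y_k]&=2^{-k}\,\theta^{\,G-|A_k|L_k}&&\text{for each $k$}.
\end{align*}
The remaining probability goes to $x_\ell=0$ and to $y=G$. All exponents of $\theta$ are positive, so these are distributions when $\theta$ is small. Asymptotic notation below refers to $\theta\to0$ with everything else fixed. Property~1 is clear.

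Let $E_k$ be the event that $y=y_k$, that $x_\ell=L_k$ for all $\ell\in A_k$, and that $x_\ell=0$ for all other $\ell$. These events are disjoint. On $E_k$ we have $x(\beta)-y=2^k-L_k|A_k\setminus\beta|$, which gives Property~2 because $L_k\ge2^k$. Moreover,
\[
\Pr[E_k]=(1-o(1))\,2^{-k}\theta^G .
\]

We claim that the probability that $x(\Lambda)>y$ while no $E_k$ occurs is $O(\theta^{G+1})$. This cannot happen when $y=G$, so suppose that $y=y_k$ and that $E_k$ fails. There are three cases.
\begin{itemize}
\item Some $x_\ell$ exceeds $L_k$. This has probability $O(\theta^{L_{k+1}})$, and $L_{k+1}\ge|A_k|L_k+1$.
\item We have $x_\ell=L_k$ for all $\ell\in A_k$, and some other coordinate is positive. This has probability $O(\theta^{|A_k|L_k+1})$.
\item No coordinate exceeds $L_k$, and some coordinate in $A_k$ is below $L_k$. Only coordinates in $A_k$ can equal $L_k$, so $x(\Lambda)\le(|A_k|-1)L_k+NL_{k-1}\le y_k$ by~\eqref{eq:L}.
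\end{itemize}
Multiplying by $\Pr[y=y_k]$ and summing over $k$ proves the claim. Since $x(\Lambda)-y\le G$, it follows that, uniformly in $p>0$,
\[
p\Pr[x(\Lambda)-y\ge p]\le\theta^G\,p\sum_{k:\,2^k\ge p}2^{-k}+G\cdot O(\theta^{G+1})\le(2+o(1))\,\theta^G .
\]
Properties~3 and~4 therefore hold with $\kappa=\frac9{10}\theta^G$ once $\theta$ is small enough.
\end{proof}

\subsection{Realizing the Types at Low Degree}

The variable $y$ must be subtracted whenever any $x_\ell$ is collected, although no item may meet many hyperedges. We achieve this by putting a costly item in each hyperedge that carries an $x_\ell$. One further hyperedge, consisting of all the costly items, repays their costs minus $y$.

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Take a set $H$ of $m/d$ \emph{hubs}, and attach $d-1$ \emph{leaves} to each hub. Let $\Lambda$ be the set of leaves. List its $K=2^{m-m/d}-1$ non-empty subsets $A_1,\dots,A_K$ in order of non-decreasing size, and apply Lemma~\ref{lem:sim}.

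Give each hub weight $-G$, give the edge from leaf $\ell$ to its hub weight $x_\ell$, and give the hyperedge $H$ weight $|H|G-y\ge0$. When $d=m$ there is only one hub, and its two weights merge into $-y$. The complementarity is at most $d$.

If $T$ contains no hub, then $F(T)=0$. If it contains some but not all hubs, then $F(T)\le-G+x(\Lambda)\le0$. If it contains $H$, then $F(T)=x(T\cap\Lambda)-y$. Hence
\[
v(S)=\ind[H\subseteq S]\cdot(x(S\cap\Lambda)-y)^+ ,
\]
and $0<\BREV\le\frac52\kappa$. Let $X_k=H\cup A_k$. For $j<k$ we have $A_k\not\subseteq A_j$, so $v(X_j)=0$ on $E_k$. Lemma~\ref{lem:menu} gives $\REV\ge K\kappa/2\ge\frac K5\BREV$. The comparison with $\SREV$ follows from Lemma~\ref{lem:few}.
\end{proof}

The good mechanism in this proof is deterministic. To defeat all deterministic mechanisms, we force the buyer to use one item from each of $n$ pairs, even from the pairs in which she has no preference.

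\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=\{1,\dots,n\}\times\{0,1\}$. Call a subset of $\Lambda$ a \emph{partial assignment} if it has at most one element of each pair $\{(j,0),(j,1)\}$, and a \emph{full assignment} if it has exactly one. List the $K=3^n-1$ non-empty partial assignments $A_1,\dots,A_K$ in order of non-decreasing size, and apply Lemma~\ref{lem:sim}.

\emph{The first form.} There are two items $a_\ell,b_\ell$ for each $\ell\in\Lambda$. Let $H=\{a_\ell:\ell\in\Lambda\}$ and set
\[
w(\{a_\ell\})=-2G,\qquad w(\{a_\ell,b_\ell\})=G+x_\ell,\qquad w(H)=3nG-y .
\]
A set is in $\feas$ if it contains at most one of $b_{(j,0)},b_{(j,1)}$ for each $j$. The weights are independent, only the constants $w(\{a_\ell\})$ are negative, and the complementarity is $2$.

Let $T\in\feas$ and $\beta=\{\ell:b_\ell\in T\}$. If $H\not\subseteq T$, then each $a_\ell\in T$, together with its edge, contributes at most $-2G+G+x_\ell\le0$. So $F(T)\le0$. If $H\subseteq T$, then
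\[
F(T)=-4nG+(3nG-y)+|\beta|G+x(\beta)=x(\beta)-y-(n-|\beta|)G ,
\]
which is at most $0$ unless $\beta$ is a full assignment. For a full assignment $\sigma$, write $T_\sigma=H\cup\{b_\ell:\ell\in\sigma\}$. We have shown that
\begin{equation}\label{eq:cube}
v(S)=\max\big(\{0\}\cup\{F(T_\sigma):T_\sigma\subseteq S\}\big),\qquad F(T_\sigma)=x(\sigma)-y .
\end{equation}

\emph{Revenue.} By~\eqref{eq:cube} and Lemma~\ref{lem:few}, $\DREV\le2^n\,\BREV$. Since $v(M)\le(x(\Lambda)-y)^+$, we have $\BREV\le\frac52\kappa$.

Let $X_k$ be the lottery that awards $T_\sigma$ for a uniformly random full assignment $\sigma\supseteq A_k$. On $E_k$ we have $v(T_\sigma)=2^k\,\ind[A_k\subseteq\sigma]$, so $v(X_k)=v(M)=2^k$. In particular $\BREV>0$. If $j<k$, then $A_k$ has an element outside $A_j$. A uniformly random full assignment containing $A_j$ includes that element with probability at most $1/2$, so $v(X_j)\le2^{k-1}$ on $E_k$. Lemma~\ref{lem:menu} now gives
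\[
\REV\ge K\kappa/2\ge\tfrac K5\,\BREV .
\]
The bound for menus with $s$ entries follows from the first part of Lemma~\ref{lem:few}.

\emph{The second form.} We make two changes, each of which preserves~\eqref{eq:cube}. First, take $\feas=2^M$ and give each pair $\{b_{(j,0)},b_{(j,1)}\}$ weight $-2G$. Sets with $H\not\subseteq T$ still have $F(T)\le0$. For $H\subseteq T$ we now have $F(T)=x(\beta)-y-cG$, where $c$ is the number of pairs from which $\beta$ takes zero or two elements. So~\eqref{eq:cube} holds.

Second, remove the hyperedge $H$, and arrange the items $a_\ell$ on a path in lexicographic order. Let $\Gamma=3nG$. For each edge of the path, give that edge weight $2\Gamma$ and lower the weights of both its endpoints by $\Gamma$. These terms contribute $-\Gamma$ to $F(T)$ for each path edge with exactly one endpoint in $T$, and nothing for the other edges. Finally, add $3nG-y$ to the weight of the first path edge. If $T$ contains all of $H$ or none of it, then $F(T)$ is unchanged. Otherwise $F(T)\le-\Gamma+3nG=0$. So~\eqref{eq:cube} still holds. All non-zero weights now lie on the grid whose rows are the $a_\ell$ and the $b_\ell$.
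\end{proof}

The last construction does not use Lemma~\ref{lem:sim}. Each type has a hyperedge of its own, and the costs force the seller to supply the hyperedges of many types at once.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $s\ge2$ and $K=\lceil e^{s/8}\rceil$. By Hoeffding's inequality, a word in $\{1,2,3,4\}^s$ agrees in more than $s/2$ positions with at most an $e^{-s/8}$ fraction of all words. So we can greedily choose $K$ words, any two of which agree in at most $s/2$ positions. View them as $s$-element subsets $J_1,\dots,J_K$ of $Q=\{1,\dots,s\}\times\{1,2,3,4\}$. Then $|J_j\cap J_k|\le s/2$ for $j\ne k$.

There is an item $u_\sigma$ for each $\sigma\in Q$, and an item $e_{k\sigma}$ for each $k$ and each $\sigma\in J_k$. Thus $m=s(K+4)$. A set is feasible if it contains at most one of the items $u_\sigma$. Let $z_1,\dots,z_K$ be independent, with $z_k=2^k$ with probability $2^{-k-1}$ and $z_k=0$ otherwise. Let $G=2^{K+1}$, so that $\sum_kz_k<G$. Define
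\[
H_k=\{e_{k\sigma}:\sigma\in J_k\},\qquad P_\sigma=\{u_\sigma\}\cup\{e_{k\sigma}:k\text{ with }\sigma\in J_k\},
\]
and set
\[
w(\{e_{k\sigma}\})=-2G,\qquad w(H_k)=(2s-1)G+z_k,\qquad w(P_\sigma)=(|P_\sigma|-1)\,G .
\]
This distribution has all the structural properties claimed.

A feasible $T$ contains at most one $P_\sigma$. Call $k$ \emph{active} if $T$ contains $P_\sigma$ for some $\sigma\in J_k$. Divide $F(T)$ among the indices by assigning to $k$ all weights inside $T\cap H_k$, plus a share $G$ of $w(P_\sigma)$ if $k$ is active. An inactive $k$ receives at most $0$, and exactly $0$ if $T\cap H_k=\emptyset$. An active $k$ receives $z_k$ if $H_k\subseteq T$, and at most $-G$ otherwise. Hence $F(T)>0$ only if, for some $\sigma$,
\[
T\supseteq T_\sigma:=\{u_\sigma\}\cup\bigcup_{k:\,\sigma\in J_k}H_k,\qquad\text{and then}\qquad F(T)\le F(T_\sigma)=\sum_{k:\,\sigma\in J_k}z_k .
\]
The $4s$ sets $T_\sigma$ are feasible, so Lemma~\ref{lem:few} gives $\DREV\le4s\,\BREV$. Since $v(M)\le\sum_kz_k\le2\max_kz_k$, we have $\Pr[v(M)\ge p]\le\sum_{k:\,2^{k+1}\ge p}2^{-k-1}\le2/p$ for $p>0$. So $0<\BREV\le2$ and $\DREV\le8s$.

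Let $E_k$ be the event that $z_k$ is the only positive variable among $z_1,\dots,z_K$. Then $\Pr[E_k]\ge2^{-k-2}$. Let $X_k$ award $T_\sigma$ for a uniformly random $\sigma\in J_k$. On $E_k$ we have $v(M)=2^k$ and $v(X_j)=2^k|J_j\cap J_k|/s$, so Lemma~\ref{lem:menu} gives $\REV\ge K/8$. Finally, $K\ge m/(5s)$ and $s\le8\ln m$, so $\REV/\DREV\ge K/(64s)=\Omega(m/\log^2m)$.
\end{proof}

\appendix
\section{Degree One and Small Supports}\label{app:limits}

We show that two features of Theorem~\ref{thm:lower} cannot be removed: the degree cannot be lowered to $1$, and the supports cannot be small.

\begin{proposition}\label{prop:one}
Every signed distribution of complementarity $1$ satisfies $\REV\le c\max\{\SREV,\BREV\}$, where $c$ is an absolute constant.
\end{proposition}
\begin{proof}
Rubinstein and Weinberg~\cite{RW} prove this inequality whenever the valuation is monotone and subadditive, the items have independent (possibly vector-valued) attributes, and the value of each set is a fixed function of the attributes of its members. We reduce to that setting.

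Let $P_1,\dots,P_n$ be the hyperedges that can be positive. They are disjoint, and we call them blocks. Deleting from $T$ an item that lies in no block contained in $T$ removes only non-positive weights, and preserves feasibility. So the maximum in~\eqref{eq:val} is attained by a union of blocks, and $v(S)=v'(\{j:P_j\subseteq S\})$, where $v'(J)=v(\bigcup_{j\in J}P_j)$.

The valuation $v'$ is monotone. It is subadditive because, for disjoint unions of blocks $T$ and $T'$, every hyperedge meeting both is non-positive, so that $F(T\cup T')\le F(T)+F(T')$. Assign each non-empty $U\subseteq\bigcup_jP_j$ to the largest $j$ with $U\cap P_j\neq\emptyset$, and let the attribute of $j$ be the vector of weights assigned to it. These attributes are independent, and $v'(J)$ depends only on those of $J$. So the result of~\cite{RW} applies to $v'$. The quantities $\REV$ and $\BREV$ are the same for $v$ and $v'$. Prices on blocks are implemented by charging for one item of each block and giving away all other items.
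\end{proof}

\begin{proposition}\label{prop:support}
Suppose that the supports of the weights of a signed distribution contain $P\ge2$ non-zero points in total, counted separately for each hyperedge. Then $\REV\le O(P\log P)\cdot\BREV$.
\end{proposition}
\begin{proof}
We use a lemma of Goemans, published by Radzik~\cite{Radzik}: if $c\in\mathbb{R}_{\ge0}^P$ and $a_1,\dots,a_q\in\{-1,0,1\}^P$ satisfy $0<a_{j+1}\cdot c\le\frac12\,a_j\cdot c$ for all $j<q$, then $q=O(P\log P)$.

Let $c$ list the absolute values of the non-zero support points. Every value of $v(M)$ has the form $a\cdot c$ with $a\in\{-1,0,1\}^P$. Consider the intervals $[2^j,2^{j+1})$, $j\in\mathbb{Z}$, that contain a value of $v(M)$. Choosing one value from every second such interval and applying the lemma shows that there are $O(P\log P)$ of them. Each contributes at most $2^{j+1}\Pr[v(M)\ge2^j]\le2\,\BREV$ to $\E[v(M)]$, and $\REV\le\E[v(M)]$.
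\end{proof}

In particular, for $O(m)$ hyperedges with two-point weights the gap is $O(m\log m)$, so Proposition~\ref{prop:two} is tight up to logarithmic factors.

\end{document}
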